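# Which Markov Chains Have a Computable Key Capacity Region in a Four-Terminal Network?

Claude

*Autonomous unpublished manuscript*

**Abstract: We study the source model in which Terminal 3 sends one public message, shares a common key with Terminals 1 and 2, and shares a private key with each of them, while Terminal 4 eavesdrops. The four observations can form a Markov chain in twelve ways. We determine for which chains the capacity region can be computed from a rational joint distribution, the finite alphabets being part of the input. Eight chains have single-letter regions, by earlier results. In the other four, Terminal 3 is interior and Terminal 4 is at an end. For these we prove that no algorithm approximates the region to within any fixed number of bits. This holds already for a single private key, when one of its two eavesdroppers observes a function of the recipient's observation. The same conclusion follows for the wiretap channel with two non-colluding eavesdroppers, one of which is degraded. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.**

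## I. INTRODUCTION

Terminals with correlated observations can agree on secret keys by talking in public. When the best key rates are unknown, it is customary to assume that the observations form a Markov chain and to look for a formula in that case. This paper asks when such a formula can exist.

Wyner [1] found the secrecy capacity against a degraded eavesdropper, and Csiszár and Körner [2] removed the degradedness. Key agreement from correlated sources goes back to Maurer [3] and to Ahlswede and Csiszár [4], who found the one-way key capacity. Ye and Narayan [5] introduced the simultaneous generation of a secret key and a private key, and Zhang et al. [6] completed that capacity region. Babaheidarian, Salimi and Aref [7] added a second private key and an eavesdropper with its own observation. They gave an inner bound and then went through all Markov chains on the four sources.

A private key in [7] has two eavesdroppers who do not collude. The corresponding channel problem is solved for a class of parallel Gaussian channels [8]. Chia and El Gamal [9] studied it when one eavesdropper is degraded with respect to the receiver, and gave bounds that meet in special cases. For other broadcast problems, two-letter codes are known to beat the standard inner bounds [10], [11]. Undecidability has been proved for network coding [12], quantum capacity [13] and Gaussian network capacity [14].

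In this paper we classify the twelve chains of [7] by computability. Compared to [7] and [9], we show that their problems have no computable solution even when one eavesdropper is degraded. Compared to [12]–[14], the setting is classical and discrete, with one speaker and three listeners.

Our source of undecidability is [15], [16]. The plan of reducing from these results, by recovering matchings from a nearly maximal entropy difference, appears in [13]. The difficulty here is that a degraded eavesdropper contributes only a conditional entropy, which has a fixed sign. We force matchings by playing random hashes against random erasures. The analysis uses an entropy version of Rado's rank formula [17] and Kalai's robust form of Arrow's theorem [18].

Section II defines the model, Section III states the results, Section IV proves them, and Section V concludes. Logarithms are to base 2.

## II. PROBLEM SETUP

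Terminal $i$ observes $X_i^N$, where $(X_1,X_2,X_3,X_4)$ is a memoryless source on finite alphabets. From $X_3^N$, Terminal 3 forms a public message $F$ and keys $K_0,K_1,K_2$. It may randomize. For $i=1,2$, Terminal $i$ estimates $(K_0,K_i)$ from $(X_i^N,F)$.

***Definition 1*** [7]: A triple $(R_0,R_1,R_2)$ is achievable if, for every $\delta>0$ and all large $N$, some scheme has error probability below $\delta$ and satisfies

$$I(K_1;X_2^N,F)<N\delta,\qquad I(K_2;X_1^N,F)<N\delta,\qquad I(K_0,K_1,K_2;X_4^N,F)<N\delta,$$

$$H(K_i)>\max\{\log|\mathcal K_i|,\,NR_i\}-N\delta,\qquad i=0,1,2.$$

The capacity region $\mathcal R$ is the set of nonnegative achievable triples. We write $C_{PK}$ for the largest $R_1$ in $\mathcal R$. It is attained with $K_0$ and $K_2$ constant.

***Definition 2***: The region is computable for a chain if some algorithm does the following. Given a rational distribution satisfying the chain and a rational $\delta>0$, it outputs a finite set of rational points within Hausdorff distance $\delta$ of $\mathcal R$. The alphabets are part of the input.

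## III. STATEMENT OF RESULTS

***Theorem 1***: Fix $\Delta>0$. No algorithm, given a rational source with

$$X_2-X_1-X_3-X_4,$$

outputs a number within $\Delta$ bits of $C_{PK}$. This remains true when $X_2$ is a function of $X_1$.

***Theorem 2***: The region is computable for a Markov chain on the four sources if and only if $X_3$ is at an end or $X_4$ is interior. Up to exchanging Terminals 1 and 2, the cases are as follows.

| Chain | Capacity region |
|---|---|
| $X_3-X_4-X_1-X_2$ | the origin |
| $X_3-X_1-X_4-X_2$ or $X_1-X_3-X_4-X_2$ | $R_0=R_2=0$, $\;R_1\le\max_{U'-U-X_3}[I(U;X_1\mid U')-I(U;X_4\mid U')]$ |
| $X_3-X_1-X_2-X_4$ | union over $p(u\mid x_3)$ of $R_0\le I(U;X_2\mid X_4)$, $\;R_1\le I(X_3;X_1\mid X_2,U)$, $\;R_2=0$ |
| $X_2-X_1-X_3-X_4$ or $X_2-X_3-X_1-X_4$ | not computable, even to within a fixed distance |

The first three rows follow from [4] and [7]. The last row is new.

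***Corollary 1***: Fix $\Delta>0$. Consider finite rational memoryless channels with one receiver and two non-colluding eavesdroppers, where one eavesdropper's output is a function of the receiver's output. No algorithm approximates their secrecy capacity to within $\Delta$ bits.

***Remark 1***: The key capacity against either eavesdropper alone, or against the two colluding, is single-letter [4]. Theorem 1 therefore depends on the separate secrecy conditions in Definition 1.

***Remark 2***: Corollary 4 of [7] proposes a formula for the chain of Theorem 1. If $X_2,X_4$ are independent uniform bits and $X_1=X_3=(X_2,X_4)$, its Markov conditions force $R_1=0$, although $X_2\oplus X_4$ is a private key. Theorem 1 shows that no computable expression can repair it: every computable inner or outer bound has unbounded additive gap on this chain.

For the chain $X_1-X_3-X_4-X_2$, the table replaces the value $I(X_3;X_1|X_4)$ of [7, Cor. 2]. That value can be positive when $X_1,X_4$ are conditionally i.i.d. given $X_3$, and the one-way capacity is then zero.

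***Remark 3***: The mechanism behind Theorem 1 is as follows. Terminal 1 sees random hashes of long strings, and Terminal 4 sees the strings with occasional erasures. A code is rewarded for entropy that Terminal 4 sees beyond what Terminal 1 sees. Secrecy from Terminal 2 allows each string only a little entropy once the hashes are known.

A string that earns this small reward must fill its long hash, so erasing it is costly unless a copy is stored elsewhere. We show that near-optimal codes must store the copies in matched pairs. Strings that overlap then force the matchings to satisfy prescribed relations.

## IV. PROOFS

### *A. From keys to entropy differences*

A *linear triple* consists of random linear maps $Y,Y',Z$ on $\mathbb F_2^D$ with a finitely supported rational law. The map $Y'$ is $Y$ followed by deletion of some output coordinates. The map $Z$ is independent of $(Y,Y')$ and takes values in $\mathbb F_2^J$.

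Let $V$ be a random element of $(\mathbb F_2^D)^N$ and $W$ a side variable. Apply independent copies of the maps to the $N$ letters, independently of $(V,W)$. Entropies of outputs are always conditioned on the maps. Put

$$\Lambda(V|W)=\frac{H(Y(V)|W)-H(Y'(V)|W)}N,\qquad \Gamma(V|W)=\frac{H(Z(V)|W)-H(Y(V)|W)}N .$$

***Lemma 1***: From a linear triple and a rational $\gamma$, one can compute a rational $\kappa$ and a source as in Theorem 1, with $X_2$ a function of $X_1$, such that:

(a) If some $V$, uniform on a subspace, has $\Lambda(V)\le1$ and $\Gamma(V)\ge\gamma$, then $C_{PK}\ge\kappa-1$.

(b) If $C_{PK}>\kappa-t$, then some $(V,W)$ has $\Lambda(V|W)\le t$ and $\Gamma(V|W)\ge\gamma-t-2$.

*Proof:* Take independent uniform variables $X\in\mathbb F_2^D$, $M=(M_1,\dots,M_J)\in(\mathbb F_2^J)^J$ and $j\in\{1,\dots,J\}$, and independent uniform bit strings $B_2,B_4$. Set

$$\begin{aligned}X_3&=(X,M,B_2,B_4), & X_1&=(Y,Y',Y(X),M,B_2,B_4),\\ X_2&=(Y,Y',Y'(X),B_2), & X_4&=(Z,\,j,\,Z(X)+M_j,\,B_4).\end{aligned}$$

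The required chain holds. If $W$ is generated from $X_3^N$ and contains $(M,B_2,B_4)^N$, then

$$\begin{aligned}I(W;X_1^N)-I(W;X_2^N)&=N\big(\kappa-\Lambda(X^N|W)\big),\\ I(W;X_1^N)-I(W;X_4^N)&=N\big(\kappa'+\Gamma(X^N|W)\big),\end{aligned}\tag{1}$$

where

$$\kappa=H(M,B_4)+H(Y(X))-H(Y'(X)),\qquad \kappa'=H(M,B_2)+H(Y(X))-J .$$

These are rational, since the output entropies are expected ranks. Choose the lengths of $B_2,B_4$ so that $\kappa\le\kappa'+\gamma\le\kappa+1$.

(a) Let $W$ consist of $(M,B_2,B_4)^N$ and the coset of the subspace that contains $X^N$. Given $W$, the vector $X^N$ is distributed as a translate of $V$. Treat blocks of length $N$ as letters. Slepian–Wolf binning of $W$, followed by random hashing, achieves the smaller of the two differences in (1) [19, Ch. 17]. Both are at least $N(\kappa-1)$.

(b) Take a scheme with rate above $\kappa-t$, and put $W=(K_1,F,(M,B_2,B_4)^N)$. For $k=2,4$, secrecy and Fano's inequality give

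$$H(K_1)-o(N)\le\big[I(K_1,F;X_1^N)-I(K_1,F;X_k^N)\big]+\big[I(F;X_k^N)-I(F;X_1^N)\big].$$

Replacing $(K_1,F)$ by $W$ cannot decrease the first bracket, because the added variables are functions of $X_1^N$. For $k=2$ the second bracket is nonpositive.

For $k=4$, condition on the maps. Let $G$ be the family of all $NJ$ padded values $Z(X)+M_{j'}$, over all letters and all indices $j'$. These are mutually independent and independent of $B_4^N$. Terminal 4 sees each with probability $1/J$. Shearer's inequality [20] gives

$$\begin{aligned}I(F;X_4^N)&\le I(F;B_4^N)+\tfrac1J\,I(F,B_4^N;G)\\&\le I(F;B_4^N)+\tfrac1J\big[I(F;M^N|B_4^N)+NJ\big]\le I(F;X_1^N)+N .\end{aligned}$$

Now (1) proves (b) with $V=X^N$. ∎

### *B. The construction*

Let $\Sigma$ be a finite set, $\mathcal W$ a finite set of words in the free group on $\Sigma$, and $\mathcal A$ a family of subsets of $\mathcal W$. A *finite action* assigns to each $s\in\Sigma$ a permutation of one nonempty finite set. A point $x$ *passes* if $\{w\in\mathcal W:wx=x\}\in\mathcal A$.

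***Proposition 1*** ([15, Thms. 7.3 and 7.4], [16]): From a Turing machine one can compute a test $(\Sigma,\mathcal W,\mathcal A)$ with the following properties. If the machine halts, then in some finite action every point passes. Otherwise there is $\delta>0$ such that in every finite action at least a fraction $\delta$ of the points fail.

The tests in [15] are distributions on finitely many challenges. The form above is obtained by requiring all challenges at once. Fix such a test.

**Patterns.** Let $R$ be the greatest length of a word in $\mathcal W$. A *pattern* is a rooted directed graph, with edges labelled by $\Sigma$, such that:

- each vertex has at most one incoming and one outgoing edge of each label;
- every word of $\mathcal W$ can be traced from the root;
- the words that return to the root form a member of $\mathcal A$.

List all patterns with at most $(2|\Sigma|+1)^R$ vertices, each in $(2|\Sigma|+1)^{2R}$ disjoint copies. Copies count as different patterns. Their vertices are called *positions*.

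**Cells.** A *cell* has a finite set of *slots* and a finite set of *ports*. Each port $p$ is *left* or *right*, has a *type*, and contains a set $\partial p$ of the cell's slots. There are two families of cells.

1. A *pattern cell* of kind $\tau$, where $\tau$ is a pattern, has one slot for each edge of $\tau$. For each position $u$ of $\tau$ it has a left port of type $u$, containing the slots of the edges at $u$.
2. A *point cell* has as its kind a set $\xi$ of positions, containing exactly one root and at most one position of each pattern. It has one slot for each edge incident with $\xi$, and these ports:
   - for each $u\in\xi$, a right port of type $u$, containing the slots of the edges at $u$;
   - for each $s\in\Sigma$, a left port of type $(s,E)$, containing the slots of the set $E$ of $s$-edges with tail in $\xi$;
   - for each $s\in\Sigma$, a right port of type $(s,E')$, containing the slots of the set $E'$ of $s$-edges with head in $\xi$.

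In addition, every port contains one *private* slot, which lies in no other port. A slot is *basic* if it belongs to a pattern cell or is the private slot of a left port. Let $d$ bound the number of slots, and hence of ports, in a cell.

A collection of cells is *balanced* if each type has equally many left and right ports. Number the types $a=1,\dots,q$, with the position types $u$ before the generator types $(s,E)$.

**Parameters.** Let $L$ be a positive multiple of 3. Put $T_{q+1}=1$, and for $a=q,\dots,1$ define

$$\ell_a=L^2T_{a+1},\qquad m_a=(2\ell_a)^L,\qquad T_a=Lm_aT_{a+1}.\tag{2}$$

The vectors of kind frequencies of nonempty balanced collections are the rational points of a rational polytope. We can therefore compute a finite set $\mathcal N_L$ of such collections, called *templates*, whose frequency vectors come within $\ell^1$-distance $1/(LT_1)$ of every such vector.

For a template with $n_0$ cells, $p_0$ ports and $\beta_0$ basic slots, put

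$$\eta=\frac1{LT_1p_0},\qquad b=\frac{LT_1}{\eta},\qquad \gamma=b\Big(\beta_0-\frac{9d^2n_0}{L}\Big).$$

**The linear triple.** One letter assigns $b$ bits to each slot of the template, and a *payload* of $2bT_a$ bits to each port of type $a$. The value $V_p$ of a port consists of its payload and the values of its slots.

Let $\Theta$ apply to each $V_p$ an independent uniformly random linear map with $bT_a$ output bits, where $a$ is the type of $p$. Let $S'$ contain each port independently with probability $\eta$. Let $S$ omit each port independently, with probability $1/m_a$ for a left port of type $a$ and $1/\ell_a$ for a right one. Define

$$Y(V)=(\Theta(V),V_{S'}),\qquad Y'(V)=(\Theta(V),V_{\partial S'}),\qquad Z(V)=V_S .$$

Here $\partial S'$ is the set of slots of the ports in $S'$, and omitted ports are filled with zeros. Lemma 1 now attaches a source and a number $\kappa$ to each template.

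### *C. Achievability proof*

***Lemma 2***: If the machine halts, then for every $L$ some template in $\mathcal N_L$ has $C_{PK}\ge\kappa-1$.

*Proof:* Take a finite action in which all points pass. For each point $x$, choose a pattern $\tau_x$ and a rooted isomorphism $\iota_x$ from $\tau_x$ onto the ball of radius $R$ about $x$. There are enough copies to do this greedily so that distinct points at distance at most $2R$ receive different patterns.

Make a pattern cell of kind $\tau_x$ for each $x$. For each point $z$, make a point cell of kind $\{u:\iota_x(u)=z\text{ for some }x\}$. Pair the left $u$-port of $x$ with the right $u$-port of $\iota_x(u)$. Pair the left $s$-port of $z$ with the right $s$-port of $sz$. Paired ports have the same type, so the collection is balanced.

Identify the corresponding slots of paired ports. The slot of an edge $u\to u'$ in the pattern cell of $x$ is then identified with just that edge's slots at $\iota_x(u)$ and $\iota_x(u')$. Private slots are identified in pairs. So every class contains exactly one basic slot.

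Choose a template whose frequencies are within $1/(LT_1)$ of this collection. Take copies of the collection, and $N$ copies of the template, with the same total number $n$ of cells. The two agree except for at most $n/(LT_1)$ cells on each side.

On the copies of the collection, let $V^*$ be uniform subject to identified slots being equal and paired ports having equal payloads. Let $\beta^*$ be the number of basic slots. In units of $b$ bits,

$$H(V^*)=\beta^*+\sum_{\text{pairs}}2T_a,\qquad H(\Theta(V^*))\le\sum_{\text{pairs}}2T_a .$$

The map $Z$ misses both ports of a pair with probability $1/(m_a\ell_a)=1/(LT_a)$. A port has size at most $3dT_a$, so $H(V^*|Z(V^*))\le2d^2n/L$.

Obtain $V$ by conditioning the surplus cells to be zero and putting zeros in the missing cells. It is uniform on a subspace. Three further losses occur:

- the conditioning lowers $H(Z(\cdot))$ by at most $3d^2n/L$;
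- the part $V_{S'}$ of $Y(V)$ has entropy at most $3d^2n/L$;
- $\beta^*$ falls short of $N\beta_0$ by at most $d^2n/L$.

Hence $\Gamma(V)\ge\gamma$.

Finally, each payload is either zero or shared by two ports with equal slots. In the second case, given the slots, the two hashes form a uniformly random square linear system for the payload. Its kernel has expected size at most 2, and so expected dimension at most 1. Thus $H(V_p|V_{\partial p},\Theta(V))\le1$ bit, and $\Lambda(V)\le\eta p_0\le1$. Apply Lemma 1(a). ∎

### *D. Converse proof*

***Lemma 3***: Fix $t>0$. If for every $L$ some template in $\mathcal N_L$ has $C_{PK}>\kappa-t$, then the machine halts.

*Proof:* Take $(V,W)$ from Lemma 1(b). It lives on a balanced collection with $n=Nn_0$ cells and $\beta=N\beta_0$ basic slots.

Constants in $O(\cdot)$ depend only on the test and on $t$. We write $o(n)$ for a quantity whose ratio to $n$ tends to zero as $L\to\infty$, uniformly in the sets involved. For random sets this refers to expectations.

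**Step 1: A rank function.** The chain rule gives

$$N\Lambda(V|W)\ge\eta\sum_pH(V_p\,|\,V_{\partial p},\Theta(V),V_{S'},W).$$

Append $(S',V_{S'})$ to $W$. The new value of $H(\Theta(V)|W)$ is the old value of $H(Y(V)|W)-H(V_{S'}|W)$, while $H(Z(V)|W)$ falls by at most $H(V_{S'}|W)$. So the new $W$ satisfies

$$\sum_pH(V_p|V_{\partial p},\Theta(V),W)\le\frac{tN}{\eta},\qquad H(Z(V)|W)-H(\Theta(V)|W)\ge b\big(\beta-O(n/L)\big).\tag{3}$$

Let $\mathcal G$ be the set of all ports and slots. For $A\subseteq\mathcal G$, let $\omega(A)$ be the sum of $T_a$ over the ports in $A$. Let $\|A\|$ be the total length of the values of its elements, in units of $b$ bits. For an outcome $(W,V,\Theta)=(w,v,\theta)$ define

$$h(A)=-\tfrac1b\log\Pr(V_A=v_A\mid w),\qquad h^*(A)=-\tfrac1b\log\Pr(V_A=v_A,\ \theta(V)=\theta(v)\mid w).$$

We claim that there is a random $\varepsilon\ge0$, with $\mathbb E\varepsilon=O(n/(LT_1))$, such that for all $A,B\subseteq\mathcal G$ and all sets $P$ of ports:

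(i) $h(A\cup B)+h(A\cap B)\le h(A)+h(B)+\varepsilon$;

(ii) $h(A)\le\|A\|+\varepsilon$;

(iii) $h^*(A)\le h(A)+\omega(A^c)+\varepsilon$;

(iv) $\min_{A\supseteq B}[h(A)+\omega(A^c)]\le h^*(B)+\varepsilon$;

(v) $h^*(P)\le h^*(\partial P)+\varepsilon$.

Let $\zeta$ denote the left side minus the right side of one of (i)–(iv), with $\varepsilon$ omitted.

- In (i), $2^{b\zeta}$ is the ratio of a conditionally independent coupling to the true law. So $\mathbb E2^{b\zeta}\le1$.
- In (ii) and (iii) the same bound holds, because the expected reciprocal of a probability is the number of possible values. Given $V_A$, the hashes have at most $2^{b\omega(A^c)}$ values.
- In (iv), a vector that agrees with $v$ exactly on $A$ has the same hashes as $v$ with probability $2^{-b\omega(A^c)}$. Averaging over $\theta$ and summing over $A\supseteq B$ gives $\mathbb E2^{b\zeta}\le2^{|\mathcal G|}$.
- For (v), put $e_p=h^*(\{p\})-h^*(\partial p)\ge0$ and $\zeta=h^*(P)-h^*(\partial P)-\sum_{p\in P}e_p$. Then $2^{b\zeta}$ is the ratio of a product of conditional laws to the true conditional law, so $\mathbb E2^{b\zeta}\le1$.

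There are $2^{O(n)}$ variables $\zeta$, so Jensen's inequality gives $\mathbb E\max\zeta^+=O(n/b)$. By (3), $\mathbb E\sum_pe_p\le tN/(LT_1)$. Taking $\varepsilon=\max\zeta^++\sum_pe_p$ proves the claim.

Let $h_0=\min_A[h(A)+\omega(A^c)]$, and define

$$\rho(A)=h(A)+\omega(A^c)-h_0\ge0,\qquad r(B)=\min_{A\supseteq B}\rho(A).$$

For each $B$ fix a minimizer $\mathrm{cl}(B)$, the *closure* of $B$.

The function $r$ is monotone, with $r(\emptyset)=0$ and $r(\mathrm{cl}\,B)=r(B)$. Adding the slots of a port that is already present does not change $r$. By (i), both $\rho$ and $r$ are submodular up to $\varepsilon$. By (ii), adding a set $B$ raises either function by at most $\|B\|+2\varepsilon$. By (iii) and (iv), $|h^*(B)-h_0-r(B)|\le\varepsilon$. Hence (v) gives

$$r(P)\le r(\partial P)+3\varepsilon\le d|P|+5\varepsilon .\tag{4}$$

Put $g=\mathbb E_S\,h(S)-h^*(\emptyset)$. For any random set $A$ coupled so that $A\supseteq S$, monotonicity of $h$ gives

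$$g\le\mathbb E\big[\rho(A)-\omega(A^c)\big]+\varepsilon.\tag{5}$$

In particular $g\le r(\mathcal G)+\varepsilon=O(n+\varepsilon)$. By (3), the mean of $g-T_1\varepsilon$ is at least $\beta-O(n/L)$. Fix an outcome that attains at least this mean. For large $L$ it satisfies

$$g\ge\beta-O(n/L),\qquad\varepsilon=O(n/T_1).\tag{6}$$

From now on $r$ and $\mathrm{cl}$ are deterministic, and $m_a\varepsilon=o(n)$ for every $a$.

Write $r(B|B')=r(B\cup B')-r(B')$, and say that $B'$ *spans* $B$ if this is $o(n)$. Spanning is transitive and is preserved by boundedly many unions. By (4), a set of ports and its set of slots span each other. Submodularity also gives

$$r\Big(\bigcup_{k=1}^{m}\mathrm{cl}(B_k)\;\Big|\;\bigcup_{k=1}^{m}B_k\Big)\le m\varepsilon.\tag{7}$$

Call a set $I$ of slots *independent* if $r(I)\ge|I|-o(n)$. Its subsets are then independent. If disjoint subsets $I_1,I_2$ of $I$ both span $B$, then

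$$r(B)\le r(I_1)+r(I_2)-r(I_1\cup I_2)+o(n)=o(n).\tag{8}$$

In particular, a subset of $I$ that is spanned by the rest of $I$ has size $o(n)$.

**Step 2: Few ports are exposed to erasure.** Fix a type $a$ and write $m=m_a$, $\ell=\ell_a$. Let $P$ and $Q$ be its sets of left and right ports. Let $\mathcal G_{<a}$ and $\mathcal G_{>a}$ be the sets of ports of earlier and later types.

Colour the ports of type $a$ independently and uniformly with $m$ colours. This gives classes $P_1,\dots,P_m$ and $Q_1,\dots,Q_m$. For $p\in P\cup Q$ let

$$\lambda(p)=\#\{k:p\in\mathrm{cl}(P_k)\},\qquad\mu(p)=\#\{k:p\in\mathrm{cl}(Q_k)\}.$$

Call $p$ *exposed* if $p\notin\mathrm{cl}(\mathcal G_{<a})$ and either $(\lambda,\mu)=(1,0)$, or $\lambda=0$ and $\mu\le L$. We claim that the expected number of exposed ports is $O(n/L)$.

Delete one uniformly chosen left class and a uniformly chosen set of $m/\ell$ right classes. The surviving ports have exactly the law of the type-$a$ part of $S$. Let $A$ be the union of $\mathrm{cl}(\mathcal G_{<a})$, the set $\mathcal G_{>a}$, and the closures of the surviving classes. Then $A\supseteq S$. Since $\rho\ge0$, submodularity and (4) give

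$$\rho(A)\le r(\mathcal G_{<a})+\sum_k\big[r(P_k)+r(Q_k)\big]+\|\mathcal G_{>a}\|+O(m\varepsilon)=O(T_{a+1}n).$$

By (5) and (6), $\mathbb E\,\omega(A^c)=O(T_{a+1}n)$.

Given the colouring, an exposed port lies outside $A$ with probability at least $1/m$. This is immediate when $(\lambda,\mu)=(1,0)$. In the other case, since $m/\ell\ge2L$, the probability is at least $(2\ell)^{-L}=1/m$. Each such port contributes $T_a=LmT_{a+1}$ to $\omega(A^c)$, which proves the claim.

**Step 3: The basic slots are independent.** Let $\mathcal O_a$ be the set of basic slots in left ports of types at most $a$. We show by induction that $\mathcal O_a$ spans all ports of these types.

Every slot of $P$ is in $\mathcal O_a$ or in a right port of an earlier type. So $\mathcal O_a$ spans $P$.

To handle $Q$, keep each right class independently with probability $L^{-1/2}$. A right port that is not exposed lies in $\mathrm{cl}(\mathcal G_{<a})$, or lies in some $\mathrm{cl}(P_k)$, or has $\mu>L$. In the last case it lies in the closure of a kept class, except with probability at most $e^{-\sqrt L}$. By (4) and (7),

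$$r(Q\mid\mathcal G_{<a}\cup P)\le d|Q|\big(L^{-1/2}+e^{-\sqrt L}\big)+o(n)=o(n).$$

This completes the induction.

Thus the $\beta$ basic slots span $\mathcal G$. By (5) and (6), $r(\mathcal G)\ge\beta-o(n)$. So the basic slots are independent.

**Step 4: Left ports lie in closures of right classes.** We claim that

$$\mathbb E\,\#\{p\in P:\mu(p)=0\}=o(n).\tag{9}$$

Such a port is exposed, or lies in $\mathrm{cl}(\mathcal G_{<a})$, or has $\lambda\ge2$. Step 2 handles the first case. In the second case its private slot is spanned by $\mathcal O_{a-1}$, so there are $o(n)$ such ports by (8).

For the third case, keep each left class with probability $1/2$. Consider the left ports that are not kept but lie in the closure of a kept class. Their private slots are spanned by the kept ports, and hence by the other basic slots. So there are $o(n)$ of them. A port with $\lambda\ge2$ is among them with probability at least $1/4$. This proves (9), and by (7) it follows that $Q$ spans $P$.

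Let $\mathcal O$ be the set of all slots of pattern cells. By Step 3 it spans all ports of position types, and hence all edge slots. For a position type, put $r_a=r$ and let $d_a$ be the number of slots in one of its ports. For a generator type, put $r_a=r(\,\cdot\,|\mathcal O)$ and $d_a=1$. Then

$$r_a(B)=d_a|B|+o(n)\qquad\text{whenever }B\subseteq P\text{ or }B\subseteq Q.\tag{10}$$

Indeed, the upper bound holds because ports are spanned by their slots. Equality for $B=P$ follows from Step 3. Equality for $B=Q$ follows because $Q$ spans $P$ and $|Q|=|P|$. Subadditivity then gives equality for subsets.

**Step 5: A matching.** We construct a bijection $\pi_a:P\to Q$ such that, for a uniformly random $B\subseteq Q$,

$$\mathbb E\;r\big(\pi_a^{-1}(B)\mid B\big)=o(n).\tag{11}$$

We use Kalai's theorem [18], which rests on [21]; see also [22, Cor. 2.60]. Let $f$ be a Boolean function. Let $x,y,z$ be random inputs whose coordinate triples are independent and uniform on the six non-constant strings. If $f(x)=f(y)=f(z)$ with probability $\delta$, then $f$ differs from a coordinate, or from a negated coordinate, on a fraction $O(\delta)$ of its inputs. The constant is absolute.

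For $B\subseteq Q$, fix a largest set $D(B)\subseteq P$ with $r(D(B)|B)\le m\varepsilon$. For a set $\mathcal J$ of $m/2$ colours, put

$$Q_{\mathcal J}=\bigcup_{k\in\mathcal J}Q_k,\qquad D_{\mathcal J}=P\cap\bigcup_{k\in\mathcal J}\mathrm{cl}(Q_k).$$

The set $Q_{\mathcal J}$ is a uniformly random subset of $Q$. By (7), $|D_{\mathcal J}|\le|D(Q_{\mathcal J})|$. Both $D_{\mathcal J}$ and $D(Q_{\mathcal J})$ are spanned by $Q_{\mathcal J}$, so (10) gives

$$|D_{\mathcal J}\cup D(Q_{\mathcal J})|\le|Q_{\mathcal J}|+o(n).$$

By (9), $\mathbb E|D_{\mathcal J}\cup D_{\mathcal J^c}|\ge|Q|-o(n)$. Together these imply

$$\mathbb E\,|D_{\mathcal J}\,\triangle\,D(Q_{\mathcal J})|=o(n),\qquad\mathbb E\,|D_{\mathcal J}\cap D_{\mathcal J^c}|=o(n).\tag{12}$$

For $p\in P$ let $f_p(B)=\mathbf 1\{p\in D(B)\}$. Split the colours into six equal groups, indexed by the non-constant strings in $\{0,1\}^3$. Let $\mathcal J_i$ be the union of the groups whose $i$-th bit is 1. Then $(Q_{\mathcal J_1},Q_{\mathcal J_2},Q_{\mathcal J_3})$ has the law in Kalai's theorem.

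Suppose $p\in\mathrm{cl}(Q_k)$ and $p$ avoids the sets in (12) for $\mathcal J_1,\mathcal J_2,\mathcal J_3$. Then $(f_p(Q_{\mathcal J_i}))_{i=1}^3$ is the string of the group of $k$, which is non-constant. So the failure probabilities $\delta_p$ sum to $o(n)$. By Kalai's theorem, each $f_p$ is $O(\delta_p)$-close to $\mathbf 1\{\varphi(p)\in B\}$ or to its negation, for some $\varphi(p)\in Q$.

To exclude negations, choose $\mathcal J$ uniformly at random. If $p\in\mathrm{cl}(Q_k)$, then with probability at least $1/5$ both $k$ and the colour of $\varphi(p)$ lie in $\mathcal J$. In that event $p\in D_{\mathcal J}$, while the negated coordinate equals 0. By (9) and (12), only $o(n)$ of the functions are close to negations. Therefore (11) holds with $\varphi$ in place of $\pi_a$.

It remains to make $\varphi$ a bijection. Put $B'=B\,\triangle\,(Q\setminus\varphi(P))$. This set is also uniform, and $\varphi^{-1}(B')=\varphi^{-1}(B)$. So both $B$ and $B'$ span $\varphi^{-1}(B)$. Submodularity of $r_a$ and (10) give

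$$\tfrac12|P|=\mathbb E|\varphi^{-1}(B)|\le\mathbb E|B\cap B'|+o(n)=\tfrac12|\varphi(P)|+o(n).$$

Changing $o(n)$ values of $\varphi$ yields $\pi_a$, and (11) is preserved by (4).

For a position type, (10) shows that $B$ and $\pi_a^{-1}(B)$ have the same rank up to $o(n)$. Thus for uniform $B$ they span each other. For the same reason $P$ and $Q$ span each other.

**Step 6: The matchings pass the test.** Each point cell has one left and one right $s$-port. The matchings of the generator types therefore define a permutation $\sigma_s$ of the point cells. For a position $u$ of a pattern $\tau$, regard $\pi_u$ as a bijection from the pattern cells of kind $\tau$ to the point cells whose kind contains $u$.

Let $e$ be an edge $u\to u'$ of $\tau$ with label $s$. We claim that

$$\sigma_s(\pi_u(y))=\pi_{u'}(y)\quad\text{for all but }o(n)\text{ cells }y\text{ of kind }\tau.\tag{13}$$

Fix a type $a=(s,E)$ with $e\in E$. For a point cell $x$ with a left port of this type, put

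$$y(x)=\pi_u^{-1}(x),\qquad y'(x)=\pi_{u'}^{-1}(\sigma_sx).$$

Choose a uniformly random set $\mathcal C$ of pattern cells of kind $\tau$. Let $I_1$ be the set of their slots. Let $I_2$ consist of $\mathcal O\setminus I_1$ and the private slots of the right ports of type $a$. These two sets are disjoint, and their union is independent by (10). Put

$$B=\{\text{slot }e\text{ of }x:\ y(x)\in\mathcal C,\ y'(x)\notin\mathcal C\}.$$

By Step 5, $I_1$ spans the right $u$-ports of $\pi_u(\mathcal C)$. Hence it spans $B$.

Let $Q'$ be the set of right ports of type $a$ in cells $x'$ with $\pi_{u'}^{-1}(x')\notin\mathcal C$. This is a uniform subset of the right ports of type $a$. By (11) it spans the matched left ports, which contain $B$. Moreover $I_2$ spans all slots of $Q'$:

- the private slots belong to $I_2$;
- the slots $e$ lie in the right $u'$-ports of $\pi_{u'}(\mathcal C^c)$, which are spanned by the slots of $\mathcal C^c$;
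- every other edge in $E$ belongs to a pattern other than $\tau$, and its slots are spanned by the pattern cells of that kind.

So $I_2$ also spans $B$, and (8) gives $\mathbb E\,r(B)=o(n)$. But $B$ consists of slots of right $u$-ports, which are independent by (10). Hence

$$\tfrac14\,\#\{x:y(x)\ne y'(x)\}=\mathbb E|B|=o(n).$$

Summing over the boundedly many sets $E$ proves (13).

Thus, for all but $o(n)$ pattern cells $y$, the map $u\mapsto\pi_u(y)$ preserves all labelled edges. It is injective, because no kind contains two positions of one pattern. A word of $\mathcal W$ therefore fixes the image of the root exactly when it returns to the root in the pattern. So that image passes.

Each point cell is the root image of exactly one pattern cell. Hence there are $n/2$ points, and only $o(n)$ of them fail. By Proposition 1, the machine halts. ∎

### *E. Proofs of the theorems and the corollary*

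*Proof of Theorem 1:* We may assume that $\Delta$ is an integer. Suppose an algorithm approximates $C_{PK}$ within $\Delta$. Given a Turing machine, go through $L=3,6,9,\dots$ and run the algorithm on the source of every template in $\mathcal N_L$. Stop if, for some $L$, each output is below its threshold $\kappa-1-\Delta$.

If the machine halts, this procedure never stops, by Lemma 2. If the procedure never stops, then for every $L$ some template has $C_{PK}\ge\kappa-1-2\Delta$, and the machine halts by Lemma 3. So the procedure stops exactly when the machine does not halt. This would make the halting problem decidable. ∎

*Proof of Theorem 2:* With $K_0$ and $K_2$ constant, Definition 1 is symmetric in Terminals 2 and 4. Theorem 1 therefore gives both chains in the last row.

The first row follows from [7, Prop. 1]. In the second row $X_3-X_4-X_2$ holds. The same proposition gives $R_0=R_2=0$, and secrecy from Terminal 4 implies secrecy from Terminal 2. The formula is then the one-way key capacity of [4, Thm. 1], whose auxiliary alphabets are explicitly bounded in terms of $|\mathcal X_3|$.

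The third row is [7, Cor. 3]. By degradedness, its bounds do not decrease when $U_1$ is replaced by $X_3$ and $(U_0,Q)$ is merged into one variable $U$. The support lemma [19] allows $|\mathcal U|\le|\mathcal X_3|+1$.

Entropy has an explicit modulus of continuity, so a finite grid of auxiliary distributions approximates each of these regions. ∎

*Proof of Corollary 1:* For a source from Lemma 1, consider the channel with input $\tilde X\in\mathcal X_3$ and outputs $(\tilde X+X_3,X_k)$, $k=1,2,4$. The output for $k=2$ is a function of that for $k=1$. A wiretap code for this channel gives a key scheme with $F=\tilde X^N+X_3^N$. So Lemma 1(b) holds for its secrecy capacity.

In Lemma 1(a), $W$ is a linear function of $X_3^N$. Apply the same function to a uniform $\tilde X^N$. The result has mutual information $I(W;X_k^N)$ with output $k$. Wiretap coding for several eavesdroppers [23] achieves the smaller difference in (1), so Lemma 1(a) holds as well. The proof of Theorem 1 now applies unchanged. ∎

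## V. CONCLUSION

In the four-terminal model with one-way discussion, eight Markov chains have single-letter capacity regions and four have uncomputable ones. One private key suffices for uncomputability, even when one of its two eavesdroppers is degraded.

Our sources have very large alphabets, and we do not know whether the result holds on a fixed alphabet. Another open case is the Markov tree in which $X_2$ and $X_4$ are separate degraded versions of $X_1$. There each key alone has a single-letter capacity, but our proof does not settle the trade-off between them.

## REFERENCES

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

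[4] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] C. Ye and P. Narayan, "The secret key-private key capacity region for three terminals," arXiv:cs/0511047.

[6] H. Zhang, L. Lai, Y. Liang and H. Wang, "The capacity region of the source-type model for secret key and private key generation," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] P. Babaheidarian, S. Salimi and M. R. Aref, "A new secret key agreement scheme in a four-terminal network," arXiv:1103.5197.

[8] T. Liu, V. Prabhakaran and S. Vishwanath, "The secrecy capacity of a class of parallel Gaussian compound wiretap channels," *Proc. IEEE ISIT*, 2008.

[9] Y.-K. Chia and A. El Gamal, "3-receiver broadcast channels with common and confidential messages," arXiv:0910.1407.

[10] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," *Proc. IEEE ISIT*, 2017.

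[11] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869.

[12] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[13] "The uncomputability of quantum capacity," arXiv:2612.19998.

[14] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[15] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[16] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[17] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[18] G. Kalai, "A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem," *Adv. Appl. Math.*, vol. 29, 2002.

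[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[20] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[21] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[22] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge Univ. Press, 2014.

[23] Y. Liang, G. Kramer, H. V. Poor and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.
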